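# Paired-Measurement BPQM versus Measuring First on Symmetric Qubit Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paired-measurement belief propagation with quantum messages (PMBPQM) decodes a classical code by passing qubits along its factor graph. We ask whether it is always at least as good as applying the Helstrom measurement to each received qubit and decoding classically. The answer is no.

For every mixed, non-classical, symmetric qubit channel, we determine the density-evolution threshold of PMBPQM for LDPC ensembles with bit degree two, and its error exponent on the serially decoded repetition code. Both are governed by one explicit Chernoff coefficient. This coefficient is strictly worse than its measure-first counterpart whenever the depolarizing probability is at least 5%. For polar codes, we prove that the PMBPQM rate is below the measure-first capacity in two limits: weak signals, and nearly classical channels with crossover probability at least 0.05.

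Finally, we replace the paired measurement at bit nodes by a parity measurement. The resulting decoder is a fixed Clifford circuit with classical post-processing. It is suboptimal on pure states, but on every tree it is at least as good as measuring first. Its polar rate strictly exceeds the measure-first capacity of every non-classical symmetric qubit channel.

## I. Introduction

Belief propagation (BP) computes exact marginals on trees, and this exactness underlies the theory of low-density parity-check (LDPC) codes [1]. In particular, BP cannot improve when the channel is degraded. Its behavior near zero error is controlled by a single number, the Bhattacharyya parameter of the channel.

Renes introduced belief propagation with quantum messages (BPQM) for the pure-state channel [2], and Piveteau and Renes proved that it is optimal for tree codes [3]. Brandsen, Mandal, and Pfister extended it to binary-input symmetric classical-quantum (BSCQ) channels [4]. Their decoder, PMBPQM, compresses two qubits into one by a *paired measurement* that preserves the Helstrom error probability at the current node. It can be worse than the collective Helstrom measurement, but in their examples it matched or outperformed a locally greedy receiver. Its LDPC thresholds [4] and polar code rates [5] have been estimated by Monte Carlo density evolution. The length-1024 designs in [5] outperform classical decoding once the output states are far enough from commuting.

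The simplest competitor is the *measure-first* (MF) receiver, which applies the Helstrom measurement to each qubit and then runs classical BP. Since PMBPQM postpones these measurements, one might expect it to be at least as good as MF. In this work, we ask whether that is true and, if it is not, whether a different pairing has this guarantee.

Our starting point is a closed form for the bit-node update on two arbitrary qubit messages. It leads to three results for qubit channels.

1. For mixed, non-classical channels, the Bhattacharyya parameter $B$ in the LDPC stability condition is replaced by the Chernoff coefficient $K$ of a measurement in the eigenbasis of one output state. The new condition is necessary for all ensembles with degrees at least two. It gives the exact threshold when every bit has degree two (Theorem 7). We have $K>B$ whenever the depolarizing probability is at least $0.05$. For each such channel there are tree codes on which the MF error tends to $0$ while the PMBPQM error tends to $1/2$ (Corollary 10).
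2. The polar rate of PMBPQM is below the MF capacity for weak signals, and for nearly classical channels with crossover probability at least $0.05$ (Theorem 11).
3. Pairing by parity is never worse than MF on a tree, and it gives a strictly larger polar rate on every non-classical channel (Theorem 13). For mixed inputs, no other pairing dominates the classical bit-node update (Lemma 14).

Related effects are known in multi-copy state discrimination. Higgins et al. found that greedy adaptive single-qubit measurements can lose to majority vote on mixed states, and they studied the error exponents of adaptive schemes numerically [6]. The measurement that defines $K$ is their "fully biased" measurement. Flatt, Barnett, and Croke analyzed receivers designed for pure states when the states are noisy [7]. PMBPQM differs from these receivers because it both knows the noise and retains a coherent qubit. Controlling that qubit is the main work below. To our knowledge, no exact threshold of PMBPQM was previously known for a mixed, non-classical qubit channel.

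## II. Notation

Let $X$ and $Z$ be the Pauli matrices. Information is measured in nats. We write
$$C(b)=\tfrac{1+b}{2}\ln(1+b)+\tfrac{1-b}{2}\ln(1-b)$$
for the capacity of the binary symmetric channel (BSC) with crossover probability $(1-b)/2$.

**Definition 1.** For $a,b\ge0$ with $a^2+b^2\le1$, the qubit channel $\langle a,b\rangle$ maps $z\in\{0,1\}$ to
$$\tfrac12\big(\mathbb I+aX+(-1)^z bZ\big).$$
We call $a$ its *coherence* and $b$ its *bias*, and we set
$$e=1-b^2,\qquad d=1-a^2-b^2,\qquad N=\frac d{b^2},\qquad \tilde b=\frac1{\sqrt{1+N}}=\frac b{\sqrt{1-a^2}}.$$
If $b=0$, we put $N=\infty$ and $\tilde b=0$. The channel is *mixed* if $d>0$ and *non-classical* if $ab>0$.

Every qubit BSCQ channel is unitarily equivalent to one of these. A pure-state channel with angle $\theta$, depolarized with probability $q$, has $(a,b)=(1-q)(\cos\theta,\sin\theta)$ [4, Lemma 4]. Negative signs of $a$ or $b$ can be removed by a Pauli conjugation. Primes and subscripts on $e,d,N,\tilde b$ refer to the correspondingly marked channel.

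A *message* is a finite mixture of qubit channels whose label is known to the receiver and independent of the input. We treat it as a random pair $(a,b)$. Its Helstrom measurement is $Z$, and its error probability is $P_e=\mathbb E(1-b)/2$.

The channel $\langle a,b\rangle$ can be produced from the BSC of bias $\tilde b$ by preparing the pure states with Bloch vectors $(a,0,\pm\sqrt{1-a^2})$. Hence its Holevo information satisfies
$$C(b)\le I(\langle a,b\rangle)\le C(\tilde b).\tag{1}$$

The bit-node and check-node operations are
$$[V\circledast V'](z)=V(z)\otimes V'(z),\qquad [V\boxtimes V'](z)=\tfrac12\sum_{z'}V(z\oplus z')\otimes V'(z').$$
Their symmetry operators are $U=X\otimes X$ and $U=X\otimes\mathbb I$, respectively. A *tree* is an expression built from leaf channels by these two operations.

A *pairing* is an orthonormal basis of the form $v_1,Uv_1,v_2,Uv_2$. Measuring which of the two planes $\operatorname{span}\{v_j,Uv_j\}$ contains the state produces a new message. PMBPQM uses a pairing by eigenvectors of the difference of the two output states [4]. If one input to a bit node has zero bias, we pass on the other input, which is a valid choice of paired measurement.

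## III. Paired Measurements in Closed Form

In this section the inputs are $\langle a,b\rangle$ and $\langle a',b'\rangle$, and the output is $\langle a_\pm,b_\pm\rangle$ with probability $p_\pm$. Outcomes of probability zero are ignored.

### A. Check Nodes

At a check node, the paired measurement chosen in [4] is the measurement of $X\otimes X$. We restate its effect in our coordinates.

**Lemma 2.** At a check node,
$$p_\pm=\frac{1\pm aa'}2,\qquad a_\pm=\frac{|a\pm a'|}{1\pm aa'},\qquad b_\pm=\frac{bb'}{1\pm aa'}.$$
Consequently $\mathbb Eb_\pm=bb'$, $\ \tilde b_\pm=\tilde b\,\tilde b'$, and
$$\mathbb Ea_\pm^2=\frac{a^2+a'^2-2a^2a'^2}{1-a^2a'^2}\le a^2+a'^2,$$
where the fraction is read as $1$ if $a=a'=1$.

*Proof.* The combined state is
$$\tfrac14\big[(\mathbb I+aX)\otimes(\mathbb I+a'X)+(-1)^zbb'\,Z\otimes Z\big].$$
On each eigenspace of $X\otimes X$, take $X\otimes\mathbb I$ and $Z\otimes Z$ as the Pauli operators of the remaining qubit. Their conditional expectations give the formulas. The identity for $\tilde b$ follows from $(1\pm aa')^2-(a\pm a')^2=(1-a^2)(1-a'^2)$. ∎

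### B. Bit Nodes

For $b,b'>0$, define
$$S^2=b^2+a^2b'^2,\qquad R^2=b'^2+a'^2b^2,\qquad T=a^2b'^2+a'^2b^2+b^2b'^2,$$
$$x=b^2d',\qquad y=b'^2d,\qquad G=1-ee',\qquad P=RS,\qquad c=T/P,$$
with $R,S>0$. Direct expansion gives
$$S^2=T+x,\qquad R^2=T+y,\qquad G=T+x+y,\qquad P^2=TG+xy.\tag{2}$$

**Lemma 3.** At a bit node with $b,b'>0$, PMBPQM gives
$$p_\pm=\frac{1\pm c}2,\qquad b_\pm=\frac{|S\pm R|}{1\pm c},\qquad a_\pm=aa'\,\frac{G\pm P}{P\pm T}.$$

*Proof.* The difference of the two states is $(\mathbf S+\mathbf R)/2$, where
$$\mathbf S=b\,Z\otimes\mathbb I+ab'\,X\otimes Z,\qquad \mathbf R=b'\,\mathbb I\otimes Z+a'b\,Z\otimes X.$$
These operators commute with each other and anticommute with $U=X\otimes X$. They satisfy $\mathbf S^2=S^2\mathbb I$ and $\mathbf R^2=R^2\mathbb I$, and
$$\mathbf S\mathbf R=bb'\,Z\otimes Z+a'b^2\,\mathbb I\otimes X+ab'^2\,X\otimes\mathbb I+aa'bb'\,XZ\otimes ZX.$$
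Since $\mathbf S$, $\mathbf R$, and $\mathbf S\mathbf R$ are traceless, each of the four joint eigenvalues $(\pm S,\pm R)$ occurs once. The operator $U$ reverses both signs. The paired measurement therefore has projectors $\Pi_\pm=(\mathbb I\pm\mathbf S\mathbf R/P)/2$.

On each range, take $U$ and $\mathbf S/S$ as the Pauli operators $X$ and $Z$. The third Bloch component vanishes because all matrices are real. For input $0$,
$$\langle\mathbf S\rangle=S^2,\quad\langle\mathbf R\rangle=R^2,\quad\langle\mathbf S\mathbf R\rangle=T,\quad\langle U\rangle=aa',\quad\langle U\mathbf S\mathbf R\rangle=aa'G.$$
The formulas now follow from $p_\pm=\langle\Pi_\pm\rangle$, $\ p_\pm b_\pm=|\langle\Pi_\pm\mathbf S\rangle|/S$, and $p_\pm a_\pm=|\langle\Pi_\pm U\rangle|$. ∎

**Lemma 4.** Let $w=xy/T$ and $\ell=(1/T+1/x+1/y)^{-1}$, with $\ell=0$ if $xy=0$. Then
$$e_\pm=ee'-w+\frac{w}{(1\pm c)^2},\qquad \mathbb Ee_\pm=ee'+\ell,\tag{3}$$
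$$a_\pm^2\le a^2a'^2\,\frac GT,\qquad b_\pm\le S+\frac{b'}{2p_\pm}.\tag{4}$$
Whenever $b_\pm>0$, we also have
$$N_\pm=\frac{a^2b'^2d'+a'^2b^2d}{P^2}+\frac{(1-a^2a'^2)\,xy}{P^2(S\pm R)^2}.\tag{5}$$

*Proof.* By (2), $(S\pm R)^2=T+G\pm2P$. Hence
$$(P\pm T)^2=xy+T(S\pm R)^2,\qquad (G\pm P)^2=xy+G(S\pm R)^2.\tag{6}$$
The first identity gives $b_\pm^2=G+w-w/(1\pm c)^2$. Averaging gives $\mathbb Ee_\pm-ee'=wc^2/(1-c^2)=\ell$ when $xy>0$, and the difference is zero otherwise. This proves (3).

Dividing the two identities in (6) and using $G\ge T$ gives the first bound in (4). The second follows from $S\pm R=S(1\pm c)\pm y/R$ and $y/R\le b'$.

Finally, Lemma 3 and (6) give
$$(P\pm T)^2d_\pm=(1-a^2a'^2)xy+(S\pm R)^2\,(T-a^2a'^2G-P^2).$$
The last factor expands to $a^2b'^2d'+a'^2b^2d$. Dividing by $(P\pm T)^2b_\pm^2=P^2(S\pm R)^2$ proves (5). ∎

## IV. Density Evolution

Throughout this section, the channel $W=\langle\alpha,\beta\rangle$ is mixed and non-classical. We set
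$$r=\sqrt{\alpha^2+\beta^2},\qquad \Delta=1-r^2,\qquad A=\frac{\alpha^2}{r^2},\qquad \sigma=\frac{\beta^2\Delta}{r^2}.$$
The depolarizing probability is $1-r$. The Bhattacharyya parameter seen by MF is $B=\sqrt{1-\beta^2}$, and $A+\sigma=B^2$.

### A. The Stability Parameter

**Definition 5.** Let $Y$ take the values $Y_\pm=A+\sigma/(1\pm r)^2$ with probabilities $(1\pm r)/2$. Define
$$K=\min_{0\le s\le1}\mathbb EY^s,\qquad L=\big(\mathbb E\sqrt Y\big)^2.$$

Measuring in the eigenbasis of $W(0)$ gives a bit of bias $r$ under input $0$ and of bias $(\alpha^2-\beta^2)/r$ under input $1$. The variable $Y$ is the likelihood ratio of this measurement, and $K$ is its Chernoff coefficient. In particular, $\mathbb EY=1$ and $Y_+<1<Y_-$.

**Lemma 6.** The minimum defining $K$ is attained at some $s\in[\frac12,1]$. Moreover, $K>B$ if $r\le0.95$. For each fixed $\beta\in(0,1)$, we also have $K>B$ for all sufficiently small $\alpha>0$.

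The proof is in Appendix A.

Consider an LDPC ensemble with edge-perspective degree polynomials $\lambda,\rho$ and all degrees at least two. Let $V_t$ be the bit-to-check message after $t$ rounds of PMBPQM density evolution, starting from $V_0=W$. A check node of degree $j$ combines $j-1$ independent copies of $V_t$. A bit node of degree $i$ combines $i-1$ independent check messages with a fresh copy of $W$. At each node, the inputs are combined two at a time in any fixed order.

The case $\lambda(x)=\rho(x)=x$ describes a repetition code whose qubits are absorbed one at a time.

**Theorem 7.** Let $W$ be a mixed, non-classical qubit channel, and let $m=\lambda'(0)\rho'(1)$.

(a) If $mK>1$, then $\inf_tP_e(V_t)>0$.

(b) If $\lambda(x)=x$, then $P_e(V_t)\le\frac12(mK)^t$.

(c) If $\lambda(x)=\rho(x)=x$, then $P_e(V_t)^{1/t}\to K$.

Thus the PMBPQM threshold of the $(2,d_c)$-regular ensemble is the curve $(d_c-1)K=1$. The MF threshold is the curve $(d_c-1)B=1$ [1].

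The classical proof of the stability condition uses monotonicity under degradation. As we will see, PMBPQM does not have this property. We use two one-step estimates instead, each valid for every incoming qubit.

### B. A Lower Bound for One Step

**Lemma 8.** For each $\eta\in(0,1)$ there is an $\varepsilon\in(0,N(W)]$ with the following property. If any $\langle a,b\rangle$ is combined with $W$ at a bit node, then
$$\Pr(N_{\rm out}\ge z)\ge(1-\eta)\Pr\big((1-\eta)YN\ge z\big)\qquad\text{for }0<z\le\varepsilon.$$

*Proof.* If $b=0$, the output is $W$ and the left side is $1$. Assume $b>0$. Equation (5) gives
$$N_\pm\ge N\,\frac{b^4}{P^2}\left(\alpha^2+\frac{(1-a^2\alpha^2)\beta^2\Delta}{(S\pm R)^2}\right).$$
As $e\to0$, we have $(a,b)\to(0,1)$, so $S\to1$ and $R,P,c\to r$. The coefficient of $N$ then tends to $Y_\pm$. Hence there is an $e_0>0$ such that $e\le e_0$ implies
$$N_\pm\ge(1-\eta)Y_\pm N,\qquad p_\pm\ge(1-\eta)\frac{1\pm r}2.$$
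This proves the claim when $e\le e_0$.

For $e>e_0$, put $c_0=\min\{\beta^2\Delta,\alpha^2\}$. Since $P^2\le S^2\le a^2+b^2$, the first term of (5) gives
$$N_\pm\ge c_0\,\frac{a^2+b^2d}{a^2+b^2}=c_0e>c_0e_0.$$
This also holds when $b_\pm=0$, because then $N_\pm=\infty$. Take $\varepsilon=\min\{c_0e_0,N(W)\}$. ∎

### C. An Upper Bound for One Step

We use an elementary fact. For $A',w\ge0$ and $0\le c\le1$, the two numbers
$$\tfrac14\Big(\sqrt{A'(1+c)^2+w}\pm\sqrt{A'(1-c)^2+w}\Big)^2$$
have sum $A'(1+c^2)+w$ and product $c^2A'^2$. They are therefore the roots in $\Lambda$ of
$$(\Lambda-A')(\Lambda-c^2A')=w\Lambda,\tag{7}$$
and $A'$ lies between them.

For $(A',w,c)=(A,\sigma,r)$, the larger root is $L$, and $L>A$. Put $g=A/L$ and $\kappa=1-g$. Since $r^2A=\alpha^2$, equation (7) gives
$$\sigma=\kappa(L-\alpha^2)=\kappa L(1-r^2g),\qquad B^2+\kappa\alpha^2=L.\tag{8}$$
We assign to each qubit channel the potential
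$$\Phi=e+\kappa a^2,$$
which charges it for its coherence as well as its unreliability. By (8), $\Phi(W)=L\le1$.

**Lemma 9.** If any $\langle a,b\rangle$ is combined with $W$ at a bit node, then
$$\mathbb E\Phi_\pm^s\le\Phi^s\,\mathbb EY^s\qquad\text{for all }s\in[\tfrac12,1].$$

*Proof.* Jensen's inequality gives $L^s\le\mathbb EY^s$, so the bound $\mathbb E\Phi_\pm\le L\Phi$ suffices whenever it holds. It holds for $b=0$, where $\Phi\ge1$ and the output is $W$.

Assume from now on that $b>0$. Then
$$T=a^2\beta^2+r^2b^2,\qquad x=b^2\Delta,\qquad y=\beta^2d,\qquad T-r^2S^2=a^2\beta^2\Delta.$$

*Case 1: $c\ge r$.* We first show that $\ell\le a^2\beta^2\Delta=r^2\sigma a^2$. This is clear if $y=0$. Otherwise, $c\ge r$ means $r^2S^2(T+y)\le T^2$, or equivalently $r^2S^2y\le Ta^2\beta^2\Delta$. Therefore
$$\frac1\ell=\frac{S^2}{Tx}+\frac1y\ge\frac{S^2}{T\Delta}\left(\frac1{b^2}+\frac{r^2}{a^2\beta^2}\right)=\frac{S^2}{b^2a^2\beta^2\Delta}\ge\frac1{a^2\beta^2\Delta}.$$

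Next, $G/T\le1/c^2\le1/r^2$. Thus (3) and (4) give
$$\mathbb E\Phi_\pm\le B^2e+(r^2\sigma+\kappa A)a^2.$$
Using (8) and $e\ge a^2$, we obtain
$$L\Phi-\mathbb E\Phi_\pm\ge\kappa a^2\big[\alpha^2+L-A-r^2(L-\alpha^2)\big]=\kappa a^2\big[\Delta(L-A)+r^2\alpha^2\big]\ge0.$$

*Case 2: $c<r$ and $s=\frac12$.* Here $e>0$, because $e=0$ gives $c=r$. By (3) and (4),
$$\Phi_\pm\le\bar\Phi_\pm:=A'+\frac w{(1\pm c)^2},\qquad A':=B^2e-w+\kappa\alpha^2a^2\frac GT.$$
Introduce the following numbers in $[0,1]$:
$$\nu=a^2/e,\qquad u=r^2b^2/T,\qquad\tau=(1-\nu)u.$$
Substitution in (2) gives
$$w=e\sigma\tau,\qquad a^2\frac GT=e\Big(1-\tau+\frac{\nu u\Delta}{r^2}\Big),\qquad 1-\tau=\nu\,\frac{R^2}T.$$
The first two identities and (8) give
$$\frac{A'}{eL}=g(1+\kappa\nu u\Delta)+\kappa(1-\tau).$$
The third identity and $T\ge r^2S^2$ give
$$c^2(1-\tau)=\nu\Big(1-\frac{b^2\Delta}{S^2}\Big)\le\nu(1-u\Delta).$$

Now take $\Lambda=L\Phi=eL(1+\kappa\nu)$. Then
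$$\frac{\Lambda-A'}{eL}=\kappa\big[\tau+\nu(1-gu\Delta)\big]\ge\kappa(\tau+\kappa\nu)\ge\kappa\tau(1+\kappa\nu),$$
and, since $c<r$,
$$\frac{\Lambda-c^2A'}{eL}\ge1+\kappa\nu-r^2g(1+\kappa\nu u\Delta)-\kappa\nu(1-u\Delta)\ge1-r^2g.$$
Multiplying these inequalities and using (8) gives $(\Lambda-A')(\Lambda-c^2A')\ge w\Lambda$. Also $\Lambda>A'$, because $\nu=0$ forces $\tau=1$. So $\Lambda$ is at least the larger root of (7), that is,
$$\big(\mathbb E\bar\Phi_\pm^{1/2}\big)^2\le L\Phi.\tag{9}$$

*Case 3: $c<r$ and $s>\frac12$.* For $j\ge0$, let $\zeta(j,c)$ be the mean-one random variable that takes the values
$$\zeta_\pm=\frac{\sqrt{1+j/(1\pm c)^2}}{\frac12\sqrt{(1+c)^2+j}+\frac12\sqrt{(1-c)^2+j}}$$
with probabilities $p_\pm=(1\pm c)/2$. We claim that the interval $[\zeta_+,\zeta_-]$ grows with both $j$ and $c$.

The ratio $\varrho=\zeta_-/\zeta_+\ge1$ is nondecreasing in both variables. Hence $1/\zeta_-=1-p_+(1-1/\varrho)$ is nonincreasing in both, and $\zeta_+=1/(p_++p_-\varrho)$ is nonincreasing in $j$. Finally, $\zeta_+$ is nonincreasing in $c$, because its numerator is nonincreasing and its denominator is even and convex in $c$. This proves the claim.

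With $A'$ and $w$ as in Case 2, we have $w\le e\sigma$ and $A'\ge eA$. Therefore $\zeta(w/A',c)$ lies between the two values of $\zeta(\sigma/A,r)$. The two variables have the same mean and $z\mapsto z^{2s}$ is convex, so
$$\frac{\mathbb E\bar\Phi_\pm^s}{\big(\mathbb E\bar\Phi_\pm^{1/2}\big)^{2s}}=\mathbb E\,\zeta(w/A',c)^{2s}\le\mathbb E\,\zeta(\sigma/A,r)^{2s}=\frac{\mathbb EY^s}{L^s}.$$
Combining this with (9) completes the proof. ∎

### D. Proof of Theorem 7

*Part (b).* Choose $s\in[\frac12,1]$ with $\mathbb EY^s=K$. At a check node, Lemma 2 and Jensen's inequality give $\mathbb Ee_\pm\le1-b^2b'^2\le e+e'$. Hence $\mathbb E\Phi_\pm\le\Phi+\Phi'$, and so $\mathbb E\Phi_\pm^s\le\Phi^s+\Phi'^s$. Together with Lemma 9, this gives
$$\mathbb E\Phi(V_{t+1})^s\le\rho'(1)K\,\mathbb E\Phi(V_t)^s.$$
The claim follows from $\Phi(W)\le1$ and $1-b\le e\le\Phi^s$.

*Part (a).* Let $Y_1,Y_2,\dots$ be independent copies of $Y$. The variable $\ln Y$ has negative mean and takes both signs. Cramér's theorem therefore gives
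$$\Pr(Y_1\cdots Y_n>1)^{1/n}\to\inf_{s\ge0}\mathbb EY^s=K.$$
Fix $n$ with $m^n\Pr(Y_1\cdots Y_n>1)>1$. Write
$$\bar Y=(1-\eta)Y,\qquad Q_i=\bar Y_1\cdots\bar Y_i,\qquad \bar m=(1-\eta)^2m.$$
Choose $\eta$ so small that $\bar m^n\Pr(Q_n\ge1)\ge1$ and $\bar Y_-\ge1$. In particular, $\bar m\ge1$.

Let $F_t(z)=\Pr(N(V_t)\ge z)$. By Lemma 2, the value of $N$ leaving a check node is at least the largest value entering it. There is an $f_0\in(0,1]$ such that
$$1-\rho(1-F)\ge(1-\eta)\rho'(1)\min\{F,f_0\}\qquad\text{for }F\in[0,1].$$
Keeping only the bit nodes of degree two and applying Lemma 8, we get
$$F_{t+1}(z)\ge\bar m\;\mathbb E\min\{F_t(z/\bar Y),f_0\}\qquad\text{for }0<z\le\varepsilon.\tag{10}$$

Put $z_0=\varepsilon\bar Y_+^n$ and $f=f_0\bar m^{-n}$. If $F_t(z_0)\ge f$, then induction on $i$ in (10) gives
$$F_{t+i}(z)\ge\bar m^if\,\Pr(Q_iz_0\ge z)\qquad\text{for }0\le i\le n,\quad 0<z\le\varepsilon\bar Y_+^i.\tag{11}$$
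The truncation in (10) has no effect, because the right side of (11) never exceeds $f_0$.

Since $F_0(z_0)=1$, equation (11) gives $F_{kn}(z_0)\ge f$ for every $k$. Applying it once more gives $F_t(z_0)\ge f\,((1-r)/2)^n$ for every $t$. Finally, $N\ge z_0$ implies $b\le(1+z_0)^{-1/2}<1$. Thus $P_e(V_t)$ is bounded away from zero.

*Part (c).* Here Lemma 8 gives (10) with $\bar m=1-\eta$ and without truncation. For any $n$ and sufficiently small $\eta$, the same induction gives
$$\liminf_tP_e(V_t)^{1/t}\ge(1-\eta)\Pr(Q_n\ge1)^{1/n}.$$
Letting $\eta\to0$ and then $n\to\infty$ gives the lower bound $K$. Part (b) gives the upper bound. ∎

### E. PMBPQM versus Measuring First

**Corollary 10.** Suppose that $K>B$. This holds for every non-classical qubit channel with depolarizing probability at least $0.05$.

(a) If $\lambda(x)=x$ and $1/K<\rho'(1)<1/B$, then the density-evolution error tends to zero for MF and stays bounded away from zero for PMBPQM.

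(b) There is a sequence of trees with all leaves equal to $W$ on which the MF error tends to $0$ and the PMBPQM error tends to $\frac12$.

*Proof.* Under classical BP, the Bhattacharyya parameter is multiplicative at bit nodes and subadditive at check nodes [1]. Together with Theorem 7(a), this proves (a).

For (b), decode the parity of $M=\lceil(KB)^{-t/2}\rceil$ bits, each repeated $t+1$ times and combined serially. The MF error is at most $MB^{t+1}$, which tends to $0$. By Lemma 2 and Theorem 7(c), the mean bias under PMBPQM is $(1-K^{t+o(t)})^M$, which also tends to $0$. ∎

For example, $W=\langle0.3,0.88\rangle$ has $B\approx0.475$ and $K\approx0.528$. On the $(2,3)$-regular ensemble, MF succeeds and PMBPQM fails. If we dephase every received qubit, the channel becomes $\langle0,0.88\rangle$, on which PMBPQM coincides with classical BP and succeeds. Thus adding noise can take PMBPQM from failure to success.

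The loss in the repetition exponent can be arbitrarily large. For fixed $\alpha\in(0,1)$ and $\beta\to0$, we have $Y=1+O(\beta^2)$ and $\mathbb EY=1$. Hence $-\ln K=O(\beta^4)$, whereas $-\ln B\sim\beta^2/2$.

## V. Polar Codes

The losses in Section IV arise from combining a reliable message with a fresh channel output. Polar codes combine two independent copies of the same message, so one might hope that they avoid the problem. We show that they do not.

For a word $\omega\in\{\boxtimes,\circledast\}^n$, let $W_\omega$ be the message obtained by applying the indicated operations in turn, each to two independent copies of the previous message [5]. The *polar rate* of PMBPQM is
$$\mathcal R_{\rm PM}(W)=\ln2\cdot\lim_{\epsilon\downarrow0}\,\limsup_{n\to\infty}\,2^{-n}\big|\{\omega:P_e(W_\omega)\le\epsilon\}\big|.$$
On $\langle\alpha,\beta\rangle$, the corresponding MF rate is $C(\beta)$ [8].

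The chain rule gives $I(V\boxtimes V)+I(V\circledast V)=2I(V)$ [9], and paired measurements cannot increase $I$. Together with Fano's inequality, this shows that every finite complete prefix-free set $\Omega$ of words satisfies
$$\mathcal R_{\rm PM}(W)\le\sum_{\omega\in\Omega}2^{-|\omega|}I(W_\omega).\tag{12}$$

**Theorem 11.** Let $\gamma(b)=b\operatorname{artanh}b-(2-b^2)\operatorname{artanh}(b^2)$.

(a) For fixed $\beta\in(0,0.9]$,
$$\limsup_{\alpha\to0}\frac{\mathcal R_{\rm PM}(\langle\alpha,\beta\rangle)-C(\beta)}{\alpha^2}\le\frac12\sum_{k\ge0}\gamma\big(\beta^{2^k}\big)<0.$$

(b) For fixed $\alpha\in(0,1)$,
$$\limsup_{\beta\to0}\frac{\mathcal R_{\rm PM}(\langle\alpha,\beta\rangle)}{C(\beta)}\le\frac{(1+\alpha^2)^2}{1+3\alpha^2}<1.$$

*Proof.* Part (b) is proved in Appendix B. For (a), put $\beta_k=\beta^{2^k}$. After a fixed number $k$ of check steps, Lemma 2 shows that every outcome has
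$$a=O(\alpha),\qquad\tilde b=\beta_k(1-\alpha^2)^{-2^{k-1}},\qquad b=\beta_k+O(\alpha^2).$$
It also gives $\mathbb Eb=\beta_k$ and $\mathbb Ea^2=2^k\alpha^2+O(\alpha^4)$.

Now apply one bit step. By (4), its outcomes have coherence $O(\alpha^2)$. By (1), their mean Holevo information is $\Psi+O(\alpha^4)$, where $\Psi=\sum_\pm p_\pm C(b_\pm)$. Since $C$ is even and analytic on $(-1,1)$, the function $\Psi$ is smooth in $(a^2,a'^2,b,b')$ near $(0,0,\beta_k,\beta_k)$. Its value there is $2C(\beta_k)-C(\beta_{k+1})$.

In the Taylor expansion of $\Psi$, the terms linear in $b-\beta_k$ and $b'-\beta_k$ have mean zero. The sum of the derivatives in $a^2$ and $a'^2$ can be computed with identical inputs. In that case,
$$\Psi=p\,C(S/p),\qquad S=b\sqrt{1+a^2},\qquad p=\frac12\Big(1+\frac{2a^2+b^2}{1+a^2}\Big).$$
At $a=0$ we have $S/p=v:=2b/(1+b^2)$, and therefore
$$\frac{d\Psi}{d(a^2)}=\frac b2\,C'(v)+\frac{2-b^2}2\big(C(v)-vC'(v)\big)=\gamma(b).$$
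Here we used $C'(v)=2\operatorname{artanh}b$ and $C(v)-vC'(v)=-2\operatorname{artanh}(b^2)$. It follows that
$$I(W_{\boxtimes^k\circledast})=2C(\beta_k)-C(\beta_{k+1})+2^k\alpha^2\gamma(\beta_k)+O(\alpha^4).$$
By (1), we also have
$$I(W_{\boxtimes^n})\le C(\beta_n)+2^{n-1}\alpha^2\beta_n\operatorname{artanh}\beta_n+O(\alpha^4).$$
Apply (12) with $\Omega=\{\boxtimes^k\circledast:0\le k<n\}\cup\{\boxtimes^n\}$. The constant terms telescope to $C(\beta)$. Letting $\alpha\to0$ and then $n\to\infty$ gives the first inequality in (a).

It remains to determine the sign of $\gamma$. As a function of $z=b^2$,
$$\frac{d^2\gamma}{dz^2}=\sum_{j\ge1}\frac{j(j+1)}{2j+1}z^{j-1}-\frac{4z-2}{(1-z^2)^2}\ge\frac{(1-z)(5-z)}{2(1-z^2)^2}>0,$$
because the series is at least $1/(2(1-z)^2)$. Also $\gamma(0)=0$ and
$$\gamma(0.9)=0.45\ln19-0.595\ln(181/19)<-0.016.$$
By convexity, $\gamma<0$ on $(0,0.9]$. ∎

At $\alpha^2=1/3$, part (b) limits PMBPQM to $8/9$ of the MF capacity in the weak-signal limit.

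## VI. Pairing by Parity

Check nodes never put the quantum decoder at a disadvantage, since they replace the classical bias $bb'$ by a random bias with the same mean. This suggests changing only the bit node.

**Definition 12.** *Parity BPQM* measures $X\otimes X$ at every check node and $Z\otimes Z$ at every bit node.

The bit-node pairs are now $\{|00\rangle,|11\rangle\}$ and $\{|01\rangle,|10\rangle\}$. Taking $X\otimes X$ and $Z\otimes\mathbb I$ as the remaining Pauli operators gives
$$p_\pm=\frac{1\pm bb'}2,\qquad b_\pm=\frac{|b\pm b'|}{1\pm bb'},\qquad a_\pm=\frac{aa'}{1\pm bb'}.\tag{13}$$
This is Lemma 2 with $a$ and $b$ exchanged. We define the polar rate $\mathcal R_{\rm par}$ as in Section V.

**Theorem 13.** (a) On every tree with qubit BSCQ leaves, the error probability of parity BPQM is nonincreasing in the coherence and in the bias of each leaf. In particular, it is at most the MF error probability.

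(b) For every non-classical $W=\langle\alpha,\beta\rangle$,
$$\mathcal R_{\rm par}(W)\ge C(\beta)+\frac12\left[\sum_\pm\frac{1\pm\alpha^2}2\,C\Big(\frac{\beta^2}{1\pm\alpha^2}\Big)-C(\beta^2)\right]>C(\beta).$$

*Proof.* (a) A bit node is a CNOT followed by a $Z$ measurement of the target. A check node is a CNOT followed by an $X$ measurement of the control. The signs of $a$ and $b$ can be tracked classically, so no quantum operation needs to depend on an outcome or on a channel parameter.

The decoder is therefore a fixed CNOT circuit followed by single-qubit Pauli measurements. Its decision is the maximum a posteriori estimate from all the outcomes, because the intermediate outcomes are independent of the root bit.

A Pauli error on a leaf flips a fixed subset of the outcomes. Random Pauli noise thus degrades the classical channel from the root bit to the outcomes, and it cannot reduce the error probability. Random $Z$ errors scale $a$ by any chosen factor in $[0,1]$, and random $X$ errors do the same to $b$. This proves monotonicity. When every leaf has $a=0$, Lemma 2 and (13) are the classical BP rules, which gives the comparison with MF.

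(b) For a message $V$, put $J(V)=\mathbb EC(b)$ and $\mathcal B(V)=\mathbb E\sqrt{1-b^2}$. At a bit node, the bias follows the classical rule exactly. At a check node, its conditional mean follows the classical rule. Jensen's inequality and the classical identities [8] give
$$J(V_\boxtimes)+J(V_\circledast)\ge2J(V),\qquad\mathcal B(V_\circledast)=\mathcal B(V)^2,\qquad\mathcal B(V_\boxtimes)\le2\mathcal B(V)-\mathcal B(V)^2.$$

We now follow Arıkan's argument. Along a uniformly random word, $\mathcal B_n$ is a bounded supermartingale, so it converges almost surely. It is squared infinitely often, so its limit lies in $\{0,1\}$. Consequently the submartingale $J_n$ converges to $(1-\mathcal B_\infty)\ln2$. Since $P_e\le\mathcal B/2$,
$$\mathcal R_{\rm par}(W)\ge\ln2\cdot\Pr(\mathcal B_\infty=0)=\lim_n\mathbb EJ_n\ge\mathbb EJ_1.$$
By Lemma 2 and (13), $\mathbb EJ_1$ is the stated lower bound. The bracket is positive because $C$ is strictly convex. ∎

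The key property of (13) is that it loses nothing relative to the classical bit-node update. For mixed inputs, this property determines the pairing. The proof uses the equality case of the Fuchs–Caves fidelity bound [10].

**Lemma 14.** Let $V=\langle a,b\rangle$ and $V'=\langle a',b'\rangle$ be mixed, with $b,b'>0$. Suppose that measuring $V\circledast V'$ in the basis of a pairing gives a classical channel that can be degraded to two independent BSC observations of biases $b$ and $b'$. Then the projectors of the pairing are $(\mathbb I\pm Z\otimes Z)/2$.

*Proof.* Put $k=\sqrt{(1+b)/(1-b)}$, define $k'$ in the same way, and let
$$D=\operatorname{diag}(1/k,k)\otimes\operatorname{diag}(1/k',k').$$
The two joint states satisfy $\rho_1=D\rho_0D$ and $\operatorname{Tr}\rho_0D=\sqrt{ee'}$. Summing over the basis vectors and using the Cauchy–Schwarz inequality gives
$$\sum_v\sqrt{\langle v|\rho_0|v\rangle\langle v|\rho_1|v\rangle}\ge\sum_v|\langle v|\rho_0D|v\rangle|\ge\sqrt{ee'}.$$
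The degradation hypothesis bounds the left side above by $\sqrt{ee'}$, so equality holds throughout. Since $\rho_0$ is invertible, every basis vector is an eigenvector of $D$. The eigenvalue of $|00\rangle$ is simple, so $|00\rangle$ belongs to the basis up to a phase. Its partner is $|11\rangle$. ∎

The guarantee has a cost. On two copies of a non-classical pure-state channel, parity BPQM has the same error probability as on one copy, whereas PMBPQM attains the two-copy Helstrom bound.

## VII. Conclusions

Preserving the Helstrom error at each node does not make a quantum decoder as good as measuring first. On mixed, non-classical qubit channels, the stability parameter of PMBPQM is the Chernoff coefficient $K$, which exceeds the MF value $B$ whenever the depolarizing probability is at least 5%. Polar codes also lose rate in the two limits of Theorem 11. Pairing by parity restores the comparison with MF on all trees and uses a simpler circuit.

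Several cases remain open. Theorem 7 does not decide what happens when $mK=1$, and it gives no information about regular ensembles with bit degree three or more. We have also not located the full curve on which the polar rates of PMBPQM and MF are equal. Finally, it would be interesting to know whether a pairing that depends continuously on its inputs can be optimal on pure states and at least as good as MF on every tree.

## Appendix A: Proof of Lemma 6

Define $\mu,h>0$ by
$$\tanh(\mu+h)=r,\qquad\tanh(\mu-h)=\frac{\alpha^2-\beta^2}r.$$
Write $t=\tanh\mu$, $\ t'=\tanh h$, $\ z=tt'$, and $\psi=\ln\cosh$. Then
$$f(s):=\ln\mathbb EY^s=\psi(\mu+h-2sh)-(1-s)\psi(\mu+h)-s\psi(\mu-h).$$
Put
$$k=\frac{\psi(\mu+h)-\psi(\mu-h)}{2h}=\frac{\operatorname{artanh}z}h.$$
Convexity of $\operatorname{artanh}$ on $[0,1)$ gives $k\le t$. Hence $f'(\frac12)=2h(k-t)\le0$. Since $f$ is convex, the first claim follows.

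With $v=\mu+h-2sh$, we have
$$f(s)-f(\tfrac12)=\psi(v)-\psi(\mu)-k(v-\mu).$$
The minimum of the right side over real $v$ is minus the relative entropy of a bit of bias $k$ with respect to a bit of bias $t$. By Jensen's inequality, this relative entropy is at most $\ln(1+\chi)$, where $\chi=(t-k)^2/(1-t^2)$. Therefore
$$K^2/L\ge(1+\chi)^{-2}\ge1-2\chi.\tag{14}$$

The hyperbolic addition formulas give
$$L=\frac{1-t'^2}{1-z^2},\qquad r=\frac{t+t'}{1+z},\qquad\beta^2=\frac{r\,t'(1-t^2)}{1-z^2}.$$
It follows that
$$1-\frac{B^2}L=\frac{z(1-t^2)}{1+z}.\tag{15}$$
Moreover,
$$h(t-k)=t(1-t^2)\int_0^{t'}\frac{v^2\,dv}{(1-v^2)(1-t^2v^2)}\le\frac{t(1-t^2)(h-t')}{1-z^2}.$$
Let $\mathcal L(h)=\coth h-1/h$, which is increasing and less than $1$. The last bound gives
$$\chi\le\frac{z^2(1-t^2)\,\mathcal L(h)^2}{(1-z^2)^2}.$$
By (14) and (15), $K>B$ whenever
$$2z\,\mathcal L(h)^2<(1-z)(1-z^2).\tag{16}$$

For fixed $\beta$, letting $\alpha\to0$ gives $z\to0$, so (16) eventually holds. If $r\le0.95$, then
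$$z=\frac{\cosh(\mu+h)-\cosh(\mu-h)}{\cosh(\mu+h)+\cosh(\mu-h)}\le\frac{1-\sqrt\Delta}{1+\sqrt\Delta}<0.53,$$
and $\mathcal L(h)\le\mathcal L(\operatorname{artanh}0.95)<0.51$. The left side of (16) is then less than $0.28$, and the right side is greater than $0.33$. ∎

## Appendix B: Proof of Theorem 11(b)

Fix $\alpha\in(0,1)$. We show that the first bit step loses a fixed fraction of the mean squared bias, and that later steps remove the coherence without recovering this loss.

*Bounds at fixed depth.* We claim that, for fixed $k$ and $\beta\to0$, every outcome of $W_{\circledast^k}$ has $b=O(\beta)$ and $a\le\alpha+O(\beta^2)$.

Suppose this holds for both inputs of a bit node. The average of the two joint states is
$$\tfrac14(\mathbb I+aX)\otimes(\mathbb I+a'X)+O(\beta^2).$$
The leading term has eigenvalues $(1\pm a)(1\pm a')/4$ on the $+1$ eigenspace of $U$. On the $-1$ eigenspace, it has eigenvalues $(1\pm a)(1\mp a')/4$.

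Each paired plane contains a unit vector from each of these eigenspaces. For an outcome with probability $p$ and coherence $a_{\rm out}$, the expectations of the average state in these two vectors are $p(1\pm a_{\rm out})/2$, in some order. Taking their ratio and their sum gives
$$a_{\rm out}\le\max\{a,a'\}+O(\beta^2),\qquad p\ge\tfrac12(1-\alpha)^2-O(\beta^2).$$
By (4) and symmetry in the two inputs, for small $\beta$ we then have
$$b_\pm\le\max\{b,b'\}+C_1\min\{b,b'\},\tag{17}$$
where $C_1$ depends only on $\alpha$. The bounds on $a_{\rm out}$ and $b_\pm$ are trivial if one bias is zero. This proves the claim by induction.

*A limiting process.* Choose a sequence $\beta\to0$ that attains the upper limit in the theorem. At each depth there are finitely many measurement histories. By a diagonal argument, we may assume that for every $k$ and every history, its probability, its coherence, and $b^2/(2^k\beta^2)$ all converge. Denote the limiting random coherence and normalized squared bias by $(\hat a_k,\xi_k)$. Then $\hat a_k\le\alpha$ and $\xi_0=1$.

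By (3), $\mathbb Eb_\pm^2=b^2+b'^2-b^2b'^2-\ell$. Also
$$\ell\ge\tfrac13\min\{T,x,y\}\ge\tfrac13\,a^2\min\{d,d'\}\min\{b^2,b'^2\}.$$
With $\xi_k'$ an independent copy of $\xi_k$, passing to the limit gives
$$\mathbb E\xi_{k+1}\le\mathbb E\xi_k-\frac{1-\alpha^2}6\,\mathbb E\big[\hat a_k^2\min\{\xi_k,\xi_k'\}\big].\tag{18}$$
At the first step, $\ell/\beta^2\to2\alpha^2(1-\alpha^2)/(1+3\alpha^2)$. Hence $\mathbb E\xi_k$ decreases to a limit
$$\xi_*\le\mathbb E\xi_1=\frac{(1+\alpha^2)^2}{1+3\alpha^2}.$$

Next, (17) and $\mathbb Eb_\pm^2\le b^2+b'^2$ give
$$\mathbb Eb_\pm^4\le\tfrac32(b^4+b'^4)+C_2b^2b'^2,$$
where $C_2$ depends only on $\alpha$. Thus $\mathbb E\xi_{k+1}^2\le\frac34\mathbb E\xi_k^2+\frac14C_2$, and the second moments of the $\xi_k$ are bounded.

*Loss of coherence.* We claim that $\mathbb E[\hat a_k^2\xi_k]\to0$. This is immediate if $\xi_*=0$. Otherwise, the Paley–Zygmund inequality bounds $\Pr(\xi_k'\ge\xi_*/2)$ away from zero. The decrements in (18) tend to zero, so
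$$\mathbb E\big[\hat a_k^2\min\{\xi_k,\xi_*/2\}\big]\to0.$$
The bounded second moments make the $\xi_k$ uniformly integrable, and the claim follows.

*The rate.* Apply (12) with $\Omega=\{\circledast^k\boxtimes:0\le k<n\}\cup\{\circledast^n\}$. By Lemma 2, each word ending in $\boxtimes$ has $\tilde b=O(\beta^2)$, so by (1) it contributes $O(\beta^4)$. Using (1) for the remaining word, together with $C(v)=v^2/2+O(v^4)$, we obtain
$$\limsup_{\beta\to0}\frac{\mathcal R_{\rm PM}(\langle\alpha,\beta\rangle)}{C(\beta)}\le\mathbb E\frac{\xi_n}{1-\hat a_n^2}\le\mathbb E\xi_n+\frac{\mathbb E[\hat a_n^2\xi_n]}{1-\alpha^2}.$$
The right side tends to $\xi_*$ as $n\to\infty$. ∎
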